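\documentclass{amsart}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Real}{\mathbb R}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\hR}{\widehat R}
\newcommand{\fit}{\mathrm{Fit}}

\begin{document}

\title[Lower bounds for optimistic initialization]{Exponential Lower Bounds for
Learning Factored Rewards by Optimistic Initialization and Greedy Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimistic initialization explores by adding fake experience to a model and then acting
greedily. It was proposed for factored Markov decision processes (FMDPs) with known rewards.
We study what it can do when the reward is an unknown sum of local terms in $[0,1]$ and only
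the sum is observed. In our task one of two actions has a known reward. The reward of the
other depends on $m$ variables with $n$ values each, and is fitted by least squares, with
arbitrary features of these variables and arbitrary fake data. We prove the following.
(i) If the environment chooses the start state of each episode, the best mistake bound of any
such agent is $\Theta(n^m(1+\sigma^2\epsilon^{-2}\log(n^m/\delta)))$, for $\epsilon<1/5$,
$\delta\le 1/10$ and Gaussian noise of variance $\sigma^2$. A flat table attains it.
(ii) Without resets or noise, every such agent that can represent the rewards, and that treats
$m$ binary variables and their values symmetrically, makes $2^{\Omega(m)}$ mistakes in some
FMDP with $m+2$ variables and at most two parents per variable.
(iii) With chosen start states and no noise, exponential bounds also hold for incremental
linear updates and local count bonuses. If the environment may shorten steps as well, they
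hold for strictly convex penalties and for gradient flow on any smooth model.
Other methods learn the same task with polynomially many mistakes.
\end{abstract}

\maketitle

\section{Introduction}

Optimistic initialization is perhaps the simplest way to make an agent explore. The agent
starts from invented experience that promises large rewards, treats that experience like real
data, and always takes the action that looks best. Szita and L\H{o}rincz developed this idea
for flat MDPs \cite{SL08} and carried it over to factored MDPs in their \emph{factored
optimistic initial model} (FOIM) algorithm \cite{SL09}. They assume that the rewards are
known, and they point out the difficulty in removing this assumption: the agent sees the total
reward but not its factors. Walsh, Szita, Diuk and Littman \cite{WSDL09} then showed that
factored rewards can be learned by linear regression, and proposed an optimistically
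initialized greedy algorithm for doing so.

That algorithm can fail on three bits, as we show in Section~\ref{ss:example}. One might hope
to repair it with better fake data or a richer model. Indeed, a flat table does work, at
exponential cost. Moreover, in the noise-free case there is always an optimistic model whose
scopes are only twice as large as the true ones. So the question is whether \emph{some} choice
of features and fake experience keeps the optimism and still profits from the factorization.

For least-squares models, and episodes whose start states are chosen by the environment, we
answer this question up to constants. At accuracy $\epsilon<1/5$, no choice improves on the
flat table by more than a constant factor. The reason is short. The first time a model
generalizes to an untried state, it does so by a positively weighted sum of observed rewards.
Bad outcomes elsewhere then make the state look bad, even when the factored structure allows
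it to be the best one.

The start states in this argument need not come from a small FMDP. We therefore prove a second
exponential bound for a single uninterrupted run in an FMDP with bounded scopes. It applies to
least-squares models that can represent the rewards and do not depend on the names of the
variables or of their values.

Section~\ref{s:notations} defines the task and the agents, and Section~\ref{s:literature}
discusses earlier work. Section~\ref{s:blocks} contains the example and the main lemma. The
theorems are in Section~\ref{s:main}, and Section~\ref{s:discussion} discusses their limits.
The longer proofs are in the appendices.

\section{Basic concepts and notations}\label{s:notations}

\subsection{Factored rewards}

Let $\bX=X_1\times\dots\times X_m$ with $|X_i|=n\ge2$, and write $\bx[Z]$ for the variables
of $\bx$ with indices in $Z$. Fix nonempty scopes $Z_1,\dots,Z_J$ that cover
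$\{1,\dots,m\}$. The class $\cR$ consists of the functions
\[
 R(\bx)=\sum_{j=1}^J R_j(\bx[Z_j]),\qquad 0\le R_j\le 1 .
\]
The \emph{additive case} is $n=2$, $J=m$, $Z_j=\{j\}$.

Let $d(\bx,\bx')$ be the number of scopes on which $\bx$ and $\bx'$ differ. This is a metric,
and $|R(\bx)-R(\bx')|\le d(\bx,\bx')$ for $R\in\cR$. The class $\cR$ contains the constants in
$[0,J]$ and the functions
\[
 R^{\bx}(\bs):=J-d(\bx,\bs).
\]
Let $N(\rho)$ be the largest size of a subset of $\bX$ whose pairwise distances exceed $\rho$.
Then $N(\rho)=n^m$ for $\rho<1$, and $N(\rho)\ge2$ for $\rho<J$. In the additive case the
Gilbert--Varshamov bound gives $N(\alpha m)\ge2^{(1-H(\alpha))m}$ for $\alpha<1/2$, where $H$
is the binary entropy.

\subsection{The task}

In each step the agent sees a state $\bx\in\bX$ and a \emph{price} $z\in[-J,J]$. If it
\emph{passes}, it receives $z$ and learns nothing. If it \emph{tries}, it receives the outcome
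$R(\bx)+\xi$. Here $R\in\cR$ is unknown and $\xi$ is independent centered Gaussian noise of
variance $\sigma^2\ge0$. An \emph{$\epsilon$-mistake} is a step in which the other action has a
mean reward that is larger by more than $\epsilon$. Negative prices are only a convenience,
since all rewards may be shifted by $J$.

We use two protocols. With \emph{chosen start states}, each step is an episode of length one,
and the environment picks $(\bx,z)$, possibly depending on the past. This is a usual
convention for episodic learning \cite{JABJ18}. In the \emph{FMDP protocol}, $(\bx,z)$ is part
of the state of a factored Markov chain: the next values of the variables are drawn
independently, each from a table indexed by the current values of its parents. The actions do
not affect the chain, and the agent knows this. For every discount factor, an
$\epsilon$-mistake is then a step with $Q^*<V^*-\epsilon$, so it also counts towards the sample
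complexity of exploration \cite{Kakade03}.

Planning is trivial in both protocols. A \emph{greedy} agent with reward model
$\hR:\bX\to\Real$ tries if and only if $\hR(\bx)\ge z$. As in \cite{SL09}, the dependencies are
known, and accordingly the model of $R$ is a function of $\bx$ alone.

\subsection{Initial models}

\begin{defn}[Least-squares agent]
Let $\mu:\bX\to\Real$ and $\psi:\bX\to\Real^D$ be arbitrary. After tries at $\bx_i$ with
outcomes $y_i$, the agent is greedy for $\hR=\mu+\psi^T\bw$, where $\bw$ minimizes
\[
 \|\bw\|^2+\sum_i\bigl(\mu(\bx_i)+\psi(\bx_i)^T\bw-y_i\bigr)^2 .
\]
\end{defn}

This covers every linear model $\phi^T\mathbf v$ whose fake samples and ridge penalty
contribute a positive definite form $(\mathbf v-\mathbf v_0)^TA(\mathbf v-\mathbf v_0)$ to the
loss: take $\mu=\phi^T\mathbf v_0$ and $\psi=A^{-1/2}\phi$. The fake samples may have any
weights, any rewards and any feature vectors.

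Equivalently, $\hR$ is a Gaussian process posterior mean with prior mean $\mu$ and kernel
$K(\bx,\bx')=\psi(\bx)^T\psi(\bx')$. In particular, it depends on $\psi$ only through $K$. If
each state of a set $S$ was tried $L$ times, with average outcomes $y$, then
\begin{equation}\label{e:kernel}
 \hR(\bx)=\mu(\bx)+K_{\bx S}\bigl(K_{SS}+L^{-1}\mathrm{Id}\bigr)^{-1}(y-\mu_S).
\end{equation}
The vector $K_{S\bx}$ lies in the range of $K_{SS}$. Hence, as $L\to\infty$, the coefficients
of $y$ in \eqref{e:kernel} converge to $K_{\bx S}K_{SS}^+$, where $+$ denotes the
pseudo-inverse.

\begin{defn}[Incremental agent]
Let $\mu:\bX\to\Real$ and $g:\bX\times\bX\to\Real$ be arbitrary. The agent is greedy and starts
with $\hR=\mu$. After a try at $\bx$ with outcome $y$, it adds $(y-\hR(\bx))\,g(\cdot,\bx)$ to
$\hR$.
\end{defn}

This covers stochastic gradient descent with a constant step size on any linear model, such as
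a tile coding with optimistic initial weights. In both definitions the parameters are
deterministic. They may depend on the scopes, the parent sets, $\epsilon$, $\delta$, $\sigma$
and the time horizon, but not on the tables or the start states.

\section{Related literature}\label{s:literature}

\subsection{Optimistic initialization}

\textbf{Tables.} Optimistic initial values are a classical heuristic \cite{SB98}, and
Even-Dar and Mansour \cite{EM01} analyzed them for Q-learning. The model-based versions are
due to Szita and L\H{o}rincz \cite{SL08,SL09}. A fake sample acts as a bonus inversely
proportional to the visit count. Kolter and Ng \cite{KN09} showed that such a bonus with a
fixed coefficient can fail, and Lee and Oh \cite{LO25} showed that a tuned coefficient gives
minimax rates in tabular MDPs. Our upper bound is a simple instance of these ideas.

\textbf{Function approximation.} It has often been observed that generalization erases initial
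optimism, and several algorithms are designed to avoid this \cite{RPBW20,LGABK22}. We know of
no published lower bound that covers all features and all initial models.

\subsection{Learning structured rewards}

\textbf{Regression with confidence.} The class $\cR$ is linear in
$\sum_j n^{|Z_j|}$ indicator features. KWIK linear regression \cite{StL07,WSDL09} either
predicts accurately or declares that it does not know, and it does the latter only
polynomially often. Trying whenever it does not know gives a polynomial mistake bound for our
task in both protocols. Confidence ellipsoids give small regret \cite{APS11}.

\textbf{Limits of greediness and of optimism.} Greedy regression succeeds when the contexts are
sufficiently diverse \cite{KMRWW18}. Slivkins, Xu and Zuo \cite{SXZ25} characterize its
asymptotic success for finite reward classes. They fit the true class and start from real
warm-up data, whereas we let the designer choose both the model class and the fake data. Known
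failures of optimism concern instance-dependent rates \cite{LS17} or nonlinear classes
\cite[Section 4.4]{FR23}. In our task optimism itself works well. The lower bounds concern
obtaining it from the initialization.

\textbf{Techniques.} We use the leave-one-out identity of Craven and Wahba \cite{CW79}. The
conclusion of our main lemma resembles Gordon's notion of an averager \cite{Gordon95}. The last
step of Appendix~\ref{a:fmdp} is the rank argument that Alon \cite{Alon09} applies to
small-bias sample spaces.

\section{Building blocks of the lower bounds}\label{s:blocks}

\subsection{An example on three bits}\label{ss:example}

Algorithm 2 of \cite{WSDL09} is greedy ridge regression on indicator features, with every
weight initialized to $R_0$. It is argued there that a large $R_0$ makes the estimates
optimistic and the mistake bound polynomial. The following example shows that this does not
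hold for any $R_0\ge1$ chosen from the size of the problem, $\epsilon$ and $\delta$. It does
not affect the KWIK algorithm of that paper.

Take the additive case with $m=3$, no noise, and two actions whose rewards are both unknown.
Action 1 pays $5/2$, and action 2 pays the number of ones in $\bx$. A clock drives the state
around $S=\{110,101,011\}$. In each step a switch turns on with probability $p$, and the state
then moves to $111$ for good.

Each action $a$ has its own model $\hR_a=3R_0-\sum_{\bs}\eta_{\bs}K(\cdot,\bs)$, where
$K=3-d$. Before the switch, let $t_{\bs}$ count the uses of $a$ at $\bs$, and let $r_a$ be its
reward on $S$. The normal equations $\eta_{\bs}=t_{\bs}(\hR_a(\bs)-r_a)$ give
\[
 \hR_a(\bs)-r_a=\frac{3R_0-r_a}{(1+2t_{\bs})\bigl(1+\sum_{\bs'\in S}\frac{t_{\bs'}}{1+2t_{\bs'}}\bigr)},
 \qquad
 \hR_a(111)=\frac25\sum_{\bs\in S}\hR_a(\bs)-\frac35R_0 .
\]
Note the negative coefficient of $R_0$ in the second formula.

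Suppose that the switch stays off. By the first formula, $\hR_1>5/2$ on $S$, and
$\hR_a(\bs)\to r_a$ as $t_{\bs}\to\infty$. So action 2 is used finitely often, and from some
time $t_0$ on we have $\hR_2\le5/2<\hR_1$ on $S$. If the switch comes after $t_0$, the second
formula gives $\hR_2(111)<\hR_1(111)$ and $\hR_2(111)\le12/5$. The agent takes action 1 at
$111$. This moves $\hR_1(111)$ towards $5/2$, so it never takes action 2, and it loses $1/2$ in
every later step. The probability of this outcome tends to $1$ as $p\to0$.

\subsection{The first generalization has positive weights}

A \emph{script} $S$ is a sequence of distinct states $\bs_i$, each with a multiplicity
$L_i\ge1$. A \emph{subscript} is obtained by deleting entries, and $S_{-i}$ is $S$ without
entry $i$. Let $\hR_S(\cdot\,;y)$ be the model after trying the states in order, $\bs_i$
exactly $L_i$ times with outcome $y_i$. We write $b$ for the vector with all $y_i=b$. Both
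kinds of agent have two properties.

\begin{itemize}
\item[(P1)] $\hR_S(\bx;y)$ is affine in $y$.
\item[(P2)] For each entry $i$ there is a subscript $S^i$ of $S_{-i}$ such that
$\hR_S(\cdot\,;y)=\hR_{S_{-i}}(\cdot\,;y)$ whenever $y_i=\hR_{S^i}(\bs_i;y)$.
\end{itemize}

Property (P1) is clear. For (P2) and a least-squares agent, take $S^i=S_{-i}$. The minimizer
for $S_{-i}$ has no loss on entry $i$, so it is also the minimizer for $S$. For an incremental
agent, let $S^i$ consist of the entries before $i$. All updates of entry $i$ then vanish.

\begin{lem}\label{l:main}
Assume (P1) and (P2). Let $b<c$, and suppose that $\hR_{S_0}(\bx_0;b)<c$ for a script $S_0$ and
a state $\bx_0\notin S_0$. Then there are a subscript $S$ of $S_0$ and a state
$\bx\in(S_0\cup\{\bx_0\})\setminus S$ such that
\[
 \hR_S(\bx;y)<c\qquad\text{whenever all }y_i\le b .
\]
\end{lem}

\begin{proof}
Among the pairs $(S,\bx)$ of the stated form with $\hR_S(\bx;b)<c$, take one with the fewest
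entries. Let $w_i$ be the coefficient of $y_i$ in $\hR_S(\bx;y)$. By minimality,
\[
 v_i:=\hR_{S^i}(\bs_i;b)\ge c\qquad\text{and}\qquad \hR_{S_{-i}}(\bx;b)\ge c .
\]
Change $y_i$ from $b$ to $v_i$. By (P1) and (P2),
\[
 w_i\,(v_i-b)=\hR_{S_{-i}}(\bx;b)-\hR_S(\bx;b)>0 .
\]
So every $w_i$ is positive, and lowering the outcomes can only lower the estimate.
\end{proof}

\section{Learning factored rewards with an optimistic initial model}\label{s:main}

\subsection{Chosen start states}

\begin{thm}\label{t:exact}
Let $\sigma=0$ and $0<\epsilon<J/2$. For every least-squares or incremental agent and every
$T$, there are a reward $R\in\cR$ and a fixed sequence of start states on which the agent makes
at least $\min\{T/2,\,N(2\epsilon)\}$ $\epsilon$-mistakes in the first $T$ steps.
\end{thm}

For $\epsilon<1/2$, the agent thus errs in half of the steps for any horizon up to $2n^m$. In
the additive case the bound stays exponential when $\epsilon$ is any fixed fraction below $1/4$
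of the range $m$ of $R$.

\begin{proof}
Let $U=\{\bu_1,\bu_2,\dots\}$ have size $N(2\epsilon)$ and minimum distance $\rho>2\epsilon$.
Put $b=J-\rho$ and $c=J-\rho/2$. For $\bx\in U$ we have $R^{\bx}(\bx)=J$, and $R^{\bx}\le b$ on
$U\setminus\{\bx\}$.

First let $R\equiv b$, and present $\bu_1,\bu_2,\dots$ at price $c$. Every try is a mistake.
Let $k$ be the number of tries before the first pass. We are done unless $k<T/2$ and $k<|U|$.
In that case the estimate at $\bu_{k+1}$ is below $c$. Lemma~\ref{l:main} gives a script $S$ of
at most $k$ states of $U$, each tried once, and a state $\bx\in U\setminus S$. Under the reward
$R^{\bx}$, the estimate at $\bx$ after $S$ is below $c$.

Now let $R=R^{\bx}$. Present $S$ at price $-J$, and then present $\bx$ at price $c$ forever. If
the agent would pass at a state of $S$, repeat that state at price $-J$ forever instead. A pass
leaves the model unchanged. So after at most $k$ steps the agent passes in every step, and
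loses at least $\rho/2$ each time.
\end{proof}

With noise, each state must also be sampled as often as if it were unrelated to the others.

\begin{thm}\label{t:noise}
Let $0<\epsilon<J/5$, $0<\delta\le1/10$ and $\sigma\ge0$. Let $B^*$ be the least $B$ for which
some least-squares agent makes at most $B$ $\epsilon$-mistakes with probability at least
$1-\delta$, for every $R\in\cR$ and every adaptive choice of start states. Put
$\Phi(N)=N\bigl(1+\frac{\sigma^2}{\epsilon^2}\log\frac N\delta\bigr)$. There are absolute
constants $c_1,c_2>0$ such that
\[
 c_1\,\Phi(N(5\epsilon))\le B^*\le c_2\,\Phi(N(\epsilon/4)).
\]
For $\epsilon<1/5$ this gives $B^*=\Theta(\Phi(n^m))$, which a flat table attains. If also
$\sigma=0$, then $B^*=n^m$.
\end{thm}

\emph{Proof sketch.} By Lemma~\ref{l:main}, a successful agent overestimates every untried
state of a packing. If this bias fades after few tries, then noise pushes some state below its
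true value, and the agent abandons it. If it fades slowly, the agent makes many mistakes. The
full proof is in Appendix~\ref{a:noise}.

\subsection{Factored MDPs without resets}

Take the additive case. The structure $\cG_h$ has $m+2$ variables: the $m$ bits, a clock with
$h$ values, and the price, with values in $\{-m,\,m-\frac23,\,m-\frac13\}$. The clock and the
price are each their own only parent. The parents of each bit are the clock and the price.

A least-squares agent is \emph{complete} if every $R\in\cR$ has the form $\mu+\psi^T\bw$. It is
\emph{symmetric} if $\mu$ is constant and $K(\bx,\bx')$ depends only on $d(\bx,\bx')$. This
means that the initial model is invariant under permuting the bits and renaming their values,
as are $\cR$ and $\cG_h$. Examples are sums of uniformly initialized tables over all scopes of
given sizes, and Gaussian kernels with a constant prior mean.

\begin{thm}\label{t:fmdp}
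Consider a complete least-squares agent in the additive case. Let $\sigma=0$,
$0<\epsilon<1/3$ and $0<\delta<1$.
\begin{itemize}
\item[(a)] If the agent is symmetric and $m\ge210$, there is an FMDP with structure $\cG_3$ in
which it makes at least $2^{\lfloor m/210\rfloor}$ $\epsilon$-mistakes with probability at
least $1-\delta$.
\item[(b)] Suppose that $\mu$ and all features are sums of functions of at most $k<m$ bits.
For every $B$ there is an FMDP with structure $\cG_{2^{k+1}}$ in which the agent makes more
than $B$ $\epsilon$-mistakes with probability at least $1-\delta$.
\end{itemize}
\end{thm}

In part (a) there are two actions, at most three values and two parents per variable, and any
discount factor may be used. So for these agents it excludes a mistake bound polynomial in the
quantities of \cite{SL09}.

\emph{Proof sketch.} A small FMDP can run only short scripts. For a symmetric kernel, however,
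a script on three bits can be run while many other bits are held fixed. An agent that survives
it must give substantial prior weight to interactions of order $\Omega(m)$. A rank argument
then shows that exponentially many tries are needed to remove its initial bias. The full proof
is in Appendix~\ref{a:fmdp}.

\subsection{Count bonuses and nonlinear models}

The fake samples of FOIM have an influence that fades with the visit counts of local patterns.
Adding a term of this kind does not restore a polynomial bound. Let $\nu$ be the minimum, over
all assignments to $k$ of the bits, of the number of past tries that agree with the assignment.
A \emph{$k$-local bonus} is a deterministic function $e$ of the history and the current state
with $|e|\le\bar e(\nu)$, where $\bar e$ is a fixed nonincreasing function that tends to $0$.
With such a bonus the agent tries if and only if $\hR(\bx)+e\ge z$.

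\begin{thm}\label{t:bonus}
Take the additive case with $m=4kq$, $\sigma=0$ and $0<\epsilon<k/2$. For every least-squares
or incremental agent with a $k$-local bonus, there are $R\in\cR$ and a fixed sequence of start
states on which it makes at least $2^q$ $\epsilon$-mistakes.
\end{thm}

For nonlinear models we need a stronger environment. It may \emph{shorten} a step to a length
$\omega\in(0,1]$, which becomes the weight of the observation. We count mistakes only in steps
of length $1$, and consider two kinds of greedy agent.

A \emph{convex agent} chooses the function $\hR\in\Real^{\bX}$ that minimizes
$\Omega(\hR)+\sum_i\omega_i(\hR(\bx_i)-y_i)^2$. The penalty
$\Omega:\Real^{\bX}\to(-\infty,\infty]$ is proper, lower semicontinuous and strictly convex,
and has bounded sublevel sets. Infinite values express constraints on the model.

A \emph{gradient agent} has a model $\hR_\theta$ that is twice continuously differentiable in
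$\theta\in\Real^D$, such as a smooth neural network, with any initial $\theta$. After a try at
$\bx$ with outcome $y$, it follows
$\dot\theta=(y-\hR_\theta(\bx))\nabla_\theta\hR_\theta(\bx)$ for time $\omega$.

\begin{thm}\label{t:nonlinear}
If the environment may shorten steps, Theorem~\ref{t:exact} holds for every convex agent and
every gradient agent.
\end{thm}

The idea is that these agents respond to a worse outcome with a smaller weight exactly as they
respond to the outcome $b$. Both theorems are proved in Appendix~\ref{a:ext}.

\section{Discussion}\label{s:discussion}

Theorem~\ref{t:noise} expresses the cost of optimistic initialization through packing numbers.
Its upper bound uses only that the rewards are Lipschitz for $d$. Up to constants, including a
constant factor in $\epsilon$, greedy least squares gets nothing more out of their being
factored.

The obstacle is not a lack of compact optimistic models. Let $\sigma=0$, let $\phi$ be the
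vector of indicator features, and let $\mathbf v$ fit the past outcomes exactly. Let $P$
project onto the orthogonal complement of the feature vectors tried so far. The model
$\phi^T\mathbf v+C\|P\phi\|^2$ is a sum of functions with scopes $Z_i\cup Z_j$. It is exact
where $P\phi=0$, and it exceeds $J$ elsewhere if $C$ is large enough. An agent that is greedy
for it makes at most $\sum_jn^{|Z_j|}$ mistakes, since each mistake enlarges the span. By
Theorem~\ref{t:exact}, no fake experience makes least squares behave this well when $n^m$
exceeds that number.

Our results do not concern FOIM with known rewards, and several questions remain open. For the
FMDP protocol we prove nothing about models that are neither symmetric nor of scope less than
$m$. Theorem~\ref{t:nonlinear} relies on shortened steps, and we make no claim without them. We
also do not treat randomized initial models, or models of $R$ that use variables on which $R$
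is known not to depend, such as the price.

\appendix

\section{The Proof of Theorem \ref{t:noise}}\label{a:noise}

\subsection{The upper bound}

Let $N=N(\epsilon/4)$. Every state is within $\epsilon/4$ of a point of a largest packing, so
$\bX$ splits into $N$ cells of diameter at most $\epsilon/2$. For $\epsilon<1/5$ the cells are
single states. Put
\[
 a=\frac{2\sigma^2}{\epsilon}\log\frac{2N}\delta,\qquad
 \kappa=\frac{\epsilon}{4J},\qquad \mu=J+\frac a\kappa ,
\]
and let $\psi$ be $\kappa^{-1/2}$ times the indicator vector of the cell. After $t$ tries in a
cell, the estimate there is $(\kappa\mu+\sum_{i\le t}y_i)/(\kappa+t)$.

For $\sigma>0$, apply Ville's maximal inequality to the martingales
$\exp\bigl(\frac{\epsilon}{2\sigma^2}(\pm\sum_{i\le t}\xi_i-\epsilon t/4)\bigr)$ of each cell.
With probability at least $1-\delta$, we get $|\sum_{i\le t}\xi_i|\le a+\epsilon t/4$ for all
cells and all $t$. For $\sigma=0$ this is trivial. Since
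$a\le\kappa(\mu-R(\bx))\le a+\epsilon/4$, every state of the cell satisfies
\[
 -\tfrac34\epsilon t\le(\kappa+t)\bigl(\hR(\bx)-R(\bx)\bigr)
 \le 2a+\tfrac14\epsilon+\tfrac34\epsilon t .
\]
By the left inequality, no pass is a mistake. A mistaken try requires
$\hR(\bx)-R(\bx)>\epsilon$, and hence $t<1+8a/\epsilon$. So there are at most
$N\lceil1+8a/\epsilon\rceil=O(\Phi(N))$ mistakes.

For $\sigma=0$ this number is $N$. Together with Theorem~\ref{t:exact}, this proves all claims
for $\sigma=0$.

\subsection{A successful agent is optimistic}

Let $\sigma>0$, and fix an agent with mistake bound $B$. Let $U=\{\bu_1,\dots,\bu_N\}$ now have
size $N=N(5\epsilon)\ge2$ and minimum distance $\rho>5\epsilon$. Put $b=J-\rho$.

\textbf{Statement 1.} \emph{Fix $R\in\cR$ and a finite sequence of states, and feed the model a
noisy outcome at each. With probability at least $1-\delta$, we have $\hR\ge R-\epsilon$ at all
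states and all times.}

\begin{proof}
Let the environment present the sequence at price $-J$ as long as $\hR\ge R-\epsilon$ holds
everywhere. The agent tries in these steps. If $\hR(\bx)<R(\bx)-\epsilon$ occurs, the
environment presents $\bx$ forever, at a price strictly between $\max\{\hR(\bx),-J\}$ and
$R(\bx)-\epsilon$. This causes infinitely many mistakes, so it has probability at most
$\delta$.
\end{proof}

\textbf{Statement 2.} \emph{For every script $S$ in $U$ and every $\bx\in U\setminus S$, we
have $\hR_S(\bx;b)\ge J-\epsilon>b+4\epsilon$.}

\begin{proof}
Otherwise Lemma~\ref{l:main}, with $c=J-\epsilon$, gives a script $S'$ in $U$ and
$\bx'\in U\setminus S'$ whose noise-free estimate under $R^{\bx'}$ is below
$R^{\bx'}(\bx')-\epsilon$. Noise adds a centered Gaussian variable to this estimate. So
Statement 1 fails with probability at least $1/2$, a contradiction.
\end{proof}

\subsection{Slowly fading optimism causes mistakes}

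Let $R\equiv b$. Feed the model $L$ outcomes at $\bu_1$, then $L$ at $\bu_2$, and so on. Just
before block $j$, the estimate at $\bu_j$ is $b+\beta_j+\zeta_j$. Here $\beta_j>4\epsilon$ is
deterministic, by Statement 2, and $\zeta_j$ is linear in the earlier noise. The coefficients in
\eqref{e:kernel} converge, so $\zeta_j$ has variance $O(1/L)$. Fix $L>2B$ so large that
\begin{equation}\label{e:zeta}
 \Pr\bigl(\max_j|\zeta_j|>\epsilon\bigr)\le\delta .
\end{equation}

Let $\bar\xi_{j,t}$ be the average of the first $t$ noise terms of block $j$, with
$\bar\xi_{j,0}=0$. By the rank-one update formula for least squares, the estimate at $\bu_j$
after $t$ outcomes of the block is
\begin{equation}\label{e:block}
 b+(1-\alpha_{j,t})(\beta_j+\zeta_j)+\alpha_{j,t}\,\bar\xi_{j,t},
 \qquad \alpha_{j,t}=\frac{tv_j}{1+tv_j},
\end{equation}
where
$v_j=\psi(\bu_j)^T\bigl(\mathrm{Id}+L\sum_{i<j}\psi(\bu_i)\psi(\bu_i)^T\bigr)^{-1}\psi(\bu_j)\ge0$.
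Let $t_j$ be the number of $t\in\{0,\dots,L-1\}$ with $(1-\alpha_{j,t})\beta_j\ge2\epsilon$.
These are the values $t<t_j$. The number $t_j$ is deterministic and at least $1$.

\textbf{Statement 3.} $\sum_jt_j\le2B$.

\begin{proof}
Let the environment present this sequence of states. It uses the price $b+2\epsilon$ when the
current estimate is at least $b+2\epsilon$, and the price $-J$ otherwise. If the agent ever
passes, that step is repeated forever, which gives infinitely many mistakes. Otherwise every
step with price $b+2\epsilon$ is a mistake.

So the number of mistakes is at least the number $M(\xi)$ of pairs $(j,t)$ with $t<t_j$ for
which the noise part of \eqref{e:block} is nonnegative. This part is linear in the noise vector
$\xi$, so $M(\xi)+M(-\xi)\ge\sum_jt_j$. By symmetry, $M(\xi)\ge\frac12\sum_jt_j$ with
probability at least $1/2>\delta$.
\end{proof}

\subsection{Quickly fading optimism is lost to noise}

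By Statement 3 we have $t_j<L$. Hence $(1-\alpha_{j,t_j})\beta_j<2\epsilon$, and so
$\alpha_{j,t_j}>1/2$. Let $A_j$ be the event $\bar\xi_{j,t_j}\le-7\epsilon$. If $A_j$ holds and
$|\zeta_j|\le\epsilon$, then \eqref{e:block} at $t=t_j$ is less than
$b+2\epsilon+\epsilon/2-7\epsilon/2=b-\epsilon$. Statement 1 and \eqref{e:zeta} give
$\Pr(\bigcup_jA_j)\le2\delta$. The events are independent, so
\[
 \sum_j\Pr(A_j)\le-\log(1-2\delta)\le3\delta .
\]
A standard Gaussian exceeds $s\ge0$ with probability at least $e^{-s^2}/3$, as one sees by
using $(s+u)^2\le2s^2+2u^2$ in the tail integral. Thus
$\Pr(A_j)\ge\frac13\exp(-49\epsilon^2t_j/\sigma^2)$. By Jensen's inequality,
\[
 2B\ge\sum_jt_j\ge\frac{N\sigma^2}{49\epsilon^2}\log\frac{N}{9\delta}
 \ge\frac{N\sigma^2}{196\epsilon^2}\log\frac N\delta ,
\]
where the last step uses $N/\delta\ge20$. Also $2B\ge N$, since each $t_j\ge1$. This proves the
lower bound. \qed

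\section{The Proof of Theorem \ref{t:fmdp}}\label{a:fmdp}

Put $b=m-1$ and $c=m-\frac13$. Call the agent \emph{$h$-trapped} if, for every $B$ and
$\delta$, it makes more than $B$ mistakes with probability at least $1-\delta$ in some FMDP
with structure $\cG_h$.

\subsection{General lemmas}

For a set $I$ of bits let $\chi_I(\bx)=(-1)^{\sum_{i\in I}x_i}$. A symmetric kernel has the
Fourier expansion
\[
 K(\bx,\bx')=\sum_I\lambda_{|I|}\,\chi_I(\bx)\chi_I(\bx'),\qquad \lambda_j\ge0 .
\]
For a symmetric agent we may therefore take $\psi=(\sqrt{\lambda_{|I|}}\,\chi_I)_I$.
Completeness gives $\lambda_0>0$.

For $C\subseteq\bX$ and $R\in\cR$, let $\bw_C$ be the shortest vector with
$\mu+\psi^T\bw_C=R$ on $C$, and put $\fit_CR=\mu+\psi^T\bw_C$.

\begin{lem}\label{l:limit}
If all tries are in $C$, and the number of tries at each state of $C$ tends to infinity, then
$\hR\to\fit_CR$.
\end{lem}

\begin{proof}
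The least-squares objective has the value $\|\bw_C\|^2$ at $\bw_C$. So the minimizers have norm
at most $\|\bw_C\|$, and their residuals on $C$ tend to zero. Every limit point is therefore
$\bw_C$.
\end{proof}

Let $Q$ and $F$ be disjoint sets of bits. Assume that $Q\cup F$ contains all bits, or that the
agent is symmetric. Identify each point of $\{0,1\}^Q$ with the state that is zero outside $Q$.
For $S\subseteq\{0,1\}^Q$ let
\[
 C(S)=\{\bx\in\bX:\ \bx[Q]\in S,\ \bx[F]=0\}.
\]
Define a kernel on $\{0,1\}^Q$ by $\bar K=K$ in the first case, and by
\[
 \bar K(\bs,\bs')=\sum_{I\subseteq Q\cup F}\lambda_{|I|}\,\chi_I(\bs)\chi_I(\bs')
\]
in the second. If $R\in\cR$ depends only on the bits in $Q$, then for $\bx\in\{0,1\}^Q$,
\begin{equation}\label{e:fit}
 (\fit_{C(S)}R)(\bx)=\mu(\bx)+\bar K_{\bx S}\bar K_{SS}^+(R-\mu)_S .
\end{equation}
In the first case this is the formula for the minimum-norm solution. In the second, average a
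fit over the bits outside $Q\cup F$. The result is still a fit, and the averaging only sets to
zero the weights with $I\not\subseteq Q\cup F$. So the shortest fit does not use those
features, and the same formula applies to the remaining ones.

\begin{lem}\label{l:trap}
If $|S_0|\le h$, $\bx_0\in\{0,1\}^Q\setminus S_0$ and $(\fit_{C(S_0)}b)(\bx_0)<c$, then the
agent is $h$-trapped.
\end{lem}

\begin{proof}
The maps $y\mapsto\mu(\bx)+\bar K_{\bx S}\bar K_{SS}^+(y-\mu_S)$ are limits of the
least-squares maps \eqref{e:kernel} for $\bar K$. So they satisfy (P1), and (P2) with
$S^i=S_{-i}$. Apply Lemma~\ref{l:main} to them, and let $S\subseteq S_0$ and $\bx\notin S$ be
the result. Let $R(\bs)$ be $m$ minus the number of bits in $Q$ on which $\bs$ differs from
$\bx$. Then $R\in\cR$, $R(\bx)=m$, and $R\le b$ on $S$. By \eqref{e:fit},
$(\fit_{C(S)}R)(\bx)<c$.

If $S$ is empty, use the FMDP that stays at $\bx$ with price $c$. The agent always passes and
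loses $1/3$. Otherwise let the clock cycle, and fix a map from its $h$ values onto $S$. The run
starts in $C(S)$ at price $-m$. In each step the price jumps to $c$ with probability $p$, and
then stays there. While the price is $-m$, the next value of the bits in $Q$ is given by the
clock, the bits in $F$ are zero, and the others are fair coins. When the price is $c$, the next
state is $\bx$. This FMDP has structure $\cG_h$. Its states lie in $C(S)$ until it reaches
$\bx$.

By Lemma~\ref{l:limit} there is an $L$ such that $\hR(\bx)<c$ on arrival at $\bx$, provided
that each state of $C(S)$ was tried at least $L$ times. For small $p$, with probability at least
$1-\delta$ each state of $C(S)$ occurs at least $L+B$ times at price $-m$. Passing at that price
is a mistake. So either the agent makes more than $B$ mistakes before the jump, or it passes at
$\bx$ forever and loses $1/3$ each time.
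\end{proof}

\subsection{Models of limited scope}

For part (b), take $|Q|=k+1$, let $F$ contain the other bits, and let
$S_0=\{0,1\}^Q\setminus\{0\}$. The function $g=\fit_{C(S_0)}b-b$ is a sum of functions of at
most $k$ bits, so $\sum_{\bs\in\{0,1\}^Q}\chi_Q(\bs)g(\bs)=0$. Since $g$ vanishes on $S_0$, it
vanishes at $0$ too. As $b<c$, Lemma~\ref{l:trap} applies.

\subsection{The spectrum of a symmetric model}

For part (a) we may assume that the agent is not $3$-trapped. By Lemma~\ref{l:trap},
\begin{equation}\label{e:free}
 (\fit_{C(S)}b)(\bx)-b\ge\tfrac23
\end{equation}
for all $Q$, $F$, all $S$ with $|S|\le3$, and all $\bx\in\{0,1\}^Q\setminus S$. Put
\[
 l=\lfloor m/210\rfloor,\qquad f=112\,l,\qquad \Delta=\mu-b,\qquad
 a_j=\sum_{i=0}^f\binom fi\lambda_{i+j}\quad(0\le j\le m-f).
\]

\textbf{Statement 4.} \emph{$\Delta\ge2/3$, $\Delta a_1\ge a_0/3>0$, and $a_2\ge a_1/3$.}

\begin{proof}
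The first claim is \eqref{e:free} with $S=\emptyset$.

Next take $|Q|=1$, $|F|=f$, $S=\{1\}$ and $\bx=0$. At distances $0$ and $1$, the kernel
$\bar K$ equals $a_0+a_1$ and $a_0-a_1$. By \eqref{e:fit}, the left side of \eqref{e:free} is
$2\Delta a_1/(a_0+a_1)$. This gives the second claim, since $a_0\ge\lambda_0>0$.

Finally take $|Q|=3$, $|F|=f-1$, $S=\{100,010,001\}$ and $\bx=000$. To compute $\bar K$ at
distance at most $2$, single out two bits of $Q$ that include the differing ones, and sum over
the subsets of the other $f$ bits. At distances $0$, $1$ and $2$ this gives
\[
 a_0+2a_1+a_2,\qquad a_0-a_2,\qquad a_0-2a_1+a_2 .
\]
The all-ones vector is an eigenvector of $\bar K_{SS}$. Its eigenvalue is $3a_0-2a_1+3a_2$,
which is at least $3\lambda_0>0$ because of the term $I=\emptyset$. So the left side of
\eqref{e:free} equals
\[
 \Delta\Bigl(1-\frac{3(a_0-a_2)}{3a_0-2a_1+3a_2}\Bigr)
 =\Delta\,\frac{6a_2-2a_1}{3a_0-2a_1+3a_2}.
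\]
It is positive, which gives the third claim.
\end{proof}

\textbf{Statement 5.} \emph{$a_j\ge7^{1-j}a_1$ for $1\le j\le2l$.}

\begin{proof}
For $i<16l$ we have $\binom fi/\binom f{i+1}=\frac{i+1}{f-i}\le\frac16$. So the terms of $a_2$
with $i<16l$ sum to at most $a_1/6$, and Statement 4 gives
\[
 \sum_{i\ge16l}\binom fi\lambda_{i+2}\ge\frac{a_1}6 .
\]
For $14l<t\le f$ we have $\binom f{t-1}/\binom ft=\frac t{f-t+1}\ge\frac17$. Hence, for
$2\le j\le2l$,
\[
 a_j\ge\sum_{i=16l}^f\binom f{i-j+2}\lambda_{i+2}\ge7^{2-j}\,\frac{a_1}6\ge7^{1-j}a_1 .
 \qedhere
\]
\end{proof}

\subsection{Counting the tries}

Consider the FMDP with $R\equiv b$ and constant price $b+\frac13=m-\frac23$. In it, $f$ bits
are always zero, and the remaining set $G$ of at least $98l$ bits is drawn uniformly in each
step. Every try is a mistake. Almost surely, each state of the subcube $\{0,1\}^G$ occurs
infinitely often. We are done if there are infinitely many tries. Otherwise the final model
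satisfies $\beta:=\hR-b<1/3$ on the subcube.

Let $t_{\bs}$ be the number of tries at $\bs$, and put
\[
 \eta_{\bs}=t_{\bs}\beta(\bs),\qquad
 \widehat\eta(I)=\sum_{\bs}\eta_{\bs}\chi_I(\bs),\qquad E=\widehat\eta(\emptyset).
\]
The normal equations say that $\bw=-\sum_{\bs}\eta_{\bs}\psi(\bs)$. On the subcube we have
$K(\bx,\bx')=\sum_{I\subseteq G}a_{|I|}\chi_I(\bx)\chi_I(\bx')$, and therefore
\[
 \beta=\Delta-\sum_{I\subseteq G}a_{|I|}\,\widehat\eta(I)\,\chi_I .
\]
Averaging over the subcube gives $\Delta-a_0E<1/3$. By Statement 4,
$E>\Delta/(2a_0)\ge1/(6a_1)$. Moreover,
\[
 0\le\sum_{\bs}t_{\bs}\beta(\bs)^2=\sum_{\bs}\eta_{\bs}\beta(\bs)
 =\Delta E-\sum_{I\subseteq G}a_{|I|}\,\widehat\eta(I)^2 .
\]
It follows that
\[
 \sum_{I\ne\emptyset}a_{|I|}\,\widehat\eta(I)^2\le E(\Delta-a_0E)\le E/3\le2a_1E^2 .
\]
With Statement 5 we obtain
\begin{equation}\label{e:bias}
 \sum_{I\subseteq G,\ |I|\le2l}\widehat\eta(I)^2\le(1+2\cdot7^{2l-1})E^2\le49^lE^2 .
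\end{equation}

Let $M$ be the symmetric matrix with entries $\widehat\eta(I\triangle I')$, indexed by the
$l$-element subsets of $G$. It is a sum of matrices of rank at most one, one for each tried
state. Its trace is $\binom{|G|}lE$. By \eqref{e:bias}, each of its rows has squared norm at
most $49^lE^2$. The Cauchy--Schwarz inequality for its eigenvalues gives
\[
 \operatorname{rank}M\ge\frac{(\operatorname{tr}M)^2}{\operatorname{tr}M^2}
 \ge\binom{|G|}l49^{-l}\ge\Bigl(\frac{98}{49}\Bigr)^l=2^l .
\]
So the agent tries at least $2^l$ distinct states. \qed

\section{The Proofs of Theorems \ref{t:bonus} and \ref{t:nonlinear}}\label{a:ext}

\subsection{Local bonuses}

Split the bits into blocks $1,\dots,q$ of size $2k$ and a block $0$ of size $2kq$. Let
$\tau_i(\bx)$ be the sum of $x_j-\frac12$ over block $i$. Let $W$ be the set of states with all
$\tau_i=0$. Every assignment to $k$ bits extends to a state of $W$. Let $U$ consist of the
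$2^q$ states that are all ones on block $0$ and constant on each other block. Put $b=m/2$, and
for $\bu\in U$ define
\[
 \widetilde R^{\bu}(\bx)=b+\sum_{i=1}^q\frac{\tau_i(\bu)}k\,\tau_i(\bx)-\frac{q-2}q\,\tau_0(\bx).
\]
Each $x_j-\frac12$ has a coefficient in $[-1,1]$, so $\widetilde R^{\bu}\in\cR$. This function
equals $b$ on $W$, equals $b+2k$ at $\bu$, and is at most $b$ on $U\setminus\{\bu\}$.

To \emph{force} a state means to present it at price $-m$ until the agent tries. If this never
happens, the agent makes infinitely many mistakes and we are done. Choose $\nu$ with
$\bar e(\nu)\le k/2$, and begin by forcing each state of $W$ exactly $\nu$ times. From then on
$|e|\le k/2$. This opening produces the same history under $R\equiv b$ and under every
$\widetilde R^{\bu}$. Its outcomes can be absorbed into the initial model, so (P1) and (P2)
hold for the scripts that follow it.

Let $R\equiv b$, and after the opening present the states of $U$ at price $b+k/2$. If the agent
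tries all of them, it makes $2^q$ mistakes. Otherwise the estimate at the first pass is below
$c:=b+k$. Let $S$ and $\bx\in U$ be given by Lemma~\ref{l:main}. Under the reward
$\widetilde R^{\bx}$, run the opening, force $S$, and then present $\bx$ at price $b+3k/2$
forever. We have $\hR(\bx)+e<b+3k/2$, so the agent always passes and loses $k/2$. Everything is
deterministic, so these sequences can be fixed in advance. \qed

\subsection{Nonlinear models}

Follow the proof of Theorem~\ref{t:exact}, with steps of length $1$, up to the first pass.
Under $R\equiv b$, the agent has then tried $S=\{\bu_1,\dots,\bu_k\}$, and its estimate at
$\bu_{k+1}$ is below $c$. It suffices to find $\bx\in U$ and at most $k$ weighted tries after
which the estimate at $\bx$, under the reward $R^{\bx}$, is below $c$. The last paragraph of
that proof then applies, with the repeated steps given length $1$.

\textbf{Convex agents.} For $t\in[0,1]$, let $g_t$ be the model when every state of $S$ has
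outcome $b$ and weight $t$. The functions $g_t$ lie in one compact sublevel set of $\Omega$. By
lower semicontinuity and uniqueness of the minimizer, they depend continuously on $t$.

If $g_t>b$ on $S$ for all $t\in[0,1]$, take $t=1$ and $\bx=\bu_{k+1}$. Otherwise take the least
$t$ for which $g_t(\bx)\le b$ at some $\bx\in S$, together with that $\bx$. If this $t$ is
positive, continuity gives $g_t\ge b$ on $S$ and $g_t(\bx)=b$. Put
$\eta_{\bs}=t(g_t(\bs)-b)$ on $S$, and $\eta_{\bs}=0$ elsewhere. In all cases
\[
 g_t(\bx)<c,\qquad \eta\ge0,\qquad \eta_{\bx}=0,
\]
and the optimality condition for $g_t$ is $-2\eta\in\partial\Omega(g_t)$.

For each $\bs$ with $\eta_{\bs}>0$ we have $R^{\bx}(\bs)\le b<g_t(\bs)$, so
\[
 \omega_{\bs}:=\frac{\eta_{\bs}}{g_t(\bs)-R^{\bx}(\bs)}\in(0,1].
\]
Try these states with weights $\omega_{\bs}$ under the reward $R^{\bx}$. The gradient of the
new loss at $g_t$ is again $2\eta$. Hence $g_t$ is the new model, and its value at $\bx$ is
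below $c$.

\textbf{Gradient agents.} The flow has a unique solution for all times, because its vector
field is locally Lipschitz and $\int\|\dot\theta\|^2$ is bounded by the initial squared error.
Take $\bx=\bu_{k+1}$. In the run with $R\equiv b$, the error $r=\hR_\theta(\bu_i)-b$ is positive
when step $i$ begins, since the agent tries at price $c>b$. During the step it satisfies
$\dot r=-\|\nabla_\theta\hR_\theta(\bu_i)\|^2r$, so it stays positive.

Now replace the outcome $b$ by $R^{\bx}(\bu_i)=b-s_i$, where $s_i\ge0$. Along the same curve,
this multiplies the vector field by $(r+s_i)/r\ge1$. So the new flow traverses that curve in
time
\[
 \omega_i=\int_0^1\frac{r(t)}{r(t)+s_i}\,dt\in(0,1].
\]
With the lengths $\omega_1,\dots,\omega_k$, the run under $R^{\bx}$ reaches the same parameter
as the run under $R\equiv b$. Its estimate at $\bx$ is below $c$. \qed

\begin{thebibliography}{99}

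\bibitem{APS11} Y. Abbasi-Yadkori, D. P\'al and Cs. Szepesv\'ari.
Improved algorithms for linear stochastic bandits. In \emph{NIPS}, 2011.

\bibitem{Alon09} N. Alon.
Perturbed identity matrices have high rank: proof and applications.
\emph{Combinatorics, Probability and Computing}, 18:3--15, 2009.

\bibitem{CW79} P. Craven and G. Wahba.
Smoothing noisy data with spline functions.
\emph{Numerische Mathematik}, 31:377--403, 1979.

\bibitem{EM01} E. Even-Dar and Y. Mansour.
Convergence of optimistic and incremental Q-learning. In \emph{NIPS}, 2001.

\bibitem{FR23} D. J. Foster and A. Rakhlin.
Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730.

\bibitem{Gordon95} G. J. Gordon.
Stable function approximation in dynamic programming. In \emph{ICML}, 1995.

\bibitem{JABJ18} C. Jin, Z. Allen-Zhu, S. Bubeck and M. I. Jordan.
Is Q-learning provably efficient? In \emph{NeurIPS}, 2018.

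\bibitem{Kakade03} S. M. Kakade.
\emph{On the Sample Complexity of Reinforcement Learning}.
PhD thesis, University College London, 2003.

\bibitem{KMRWW18} S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu.
A smoothed analysis of the greedy algorithm for the linear contextual bandit problem.
In \emph{NeurIPS}, 2018.

\bibitem{KN09} J. Z. Kolter and A. Y. Ng.
Near-Bayesian exploration in polynomial time. In \emph{ICML}, 2009.

\bibitem{LS17} T. Lattimore and Cs. Szepesv\'ari.
The end of optimism? An asymptotic analysis of finite-armed linear bandits.
In \emph{AISTATS}, 2017.

\bibitem{LO25} H. Lee and M. Oh.
Minimax optimal reinforcement learning with quasi-optimism. In \emph{ICLR}, 2025.

\bibitem{LGABK22} S. Lobel, O. Gottesman, C. Allen, A. Bagaria and G. Konidaris.
Optimistic initialization for exploration in continuous control. In \emph{AAAI}, 2022.

\bibitem{RPBW20} T. Rashid, B. Peng, W. B\"ohmer and S. Whiteson.
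Optimistic exploration even with a pessimistic initialisation. In \emph{ICLR}, 2020.

\bibitem{SXZ25} A. Slivkins, Y. Xu and S. Zuo.
Greedy algorithm for structured bandits: a sharp characterization of asymptotic
success/failure. arXiv:2503.04010.

\bibitem{StL07} A. L. Strehl and M. L. Littman.
Online linear regression and its application to model-based reinforcement learning.
In \emph{NIPS}, 2007.

\bibitem{SB98} R. S. Sutton and A. G. Barto.
\emph{Reinforcement Learning: An Introduction}. MIT Press, 1998.

\bibitem{SL08} I. Szita and A. L\H{o}rincz.
The many faces of optimism: a unifying approach. In \emph{ICML}, 2008.

\bibitem{SL09} I. Szita and A. L\H{o}rincz.
Optimistic initialization and greediness lead to polynomial time learning in factored MDPs.
In \emph{ICML}, 2009. Extended version: arXiv:0904.3352.

\bibitem{WSDL09} T. J. Walsh, I. Szita, C. Diuk and M. L. Littman.
Exploring compact reinforcement-learning representations with linear regression.
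In \emph{UAI}, 2009. arXiv:1205.2606.

\end{thebibliography}

\end{document}
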